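# The Cost of Control in Parameter-Efficient Fine-Tuning: Polynomial, Logarithmic, Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapters can be viewed as controllers acting on a frozen network, and nonlinear, cross-patch controllers have been advocated as being more controllable. We show that the common designs are separated by the cost of control rather than by controllability. In continuous depth, we determine how the least weight-decay penalty needed to fit $N$ samples grows with $N$. Linear adapters on a generic transformer with RMS pre-normalization are exactly controllable already at rank one, at cost $N^{1/(D+1)}$ up to logarithms, where $D$ is the dimension of one sequence. A ReLU in the adapter lowers the cost to $\Theta(\log N)$, and no elementwise Lipschitz activation does better. With parameter-free cross-patch attention, the cost is bounded independently of $N$. This bound holds for every bounded, Lipschitz, permutation-equivariant frozen model, and it allows samples that share patches or lie arbitrarily close together. Raising the rank changes none of the three laws.

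## 1. Introduction

Large transformers are usually adapted to a new task by freezing their weights and training small additional modules. LoRA (Hu et al., 2021) uses low-rank linear maps, and AdaptFormer (Chen et al., 2022) places a bottleneck with a ReLU beside each feed-forward layer. Zhang et al. (2024) interpreted such parallel modules as controllers of a dynamical system whose time variable is depth. They gave a spanning condition for local controllability, showed that linear and token-wise controllers can violate it, and proposed a controller with parameter-free cross-patch attention, called ANC. It outperformed LoRA and AdaptFormer in their experiments at equal parameter counts.

Their condition is only sufficient, so it does not show that one controller is stronger than another. A linear controller may borrow nonlinearity and token mixing from the frozen network. We prove that it can do so, to the point of global exact controllability. A comparison of controllers must therefore be quantitative.

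We compare them by the smallest weight-decay penalty with which they can fit a dataset. Table 1 gives the answer.

*Table 1.* Worst-case cost of fitting $N$ sequences of $m$ tokens in $\mathbb R^d$, with $D=md$ fixed. Each row holds at every rank (Corollary 5.3).

| Controller | Behavior at large scale | Cost |
|---|---|---|
| Linear | analytic | $N^{1/(D+1)}$, up to logarithms |
| ReLU | has a kink | $\Theta(\log N)$ |
| Cross-patch attention | has a jump | $O(1)$ |

Our contributions are twofold. (1) We prove that a rank-one attention controller fits datasets of any size within one fixed budget. The budget does not depend on the number of samples, the sequence length, or the distances between samples. (2) We prove that the standard token-wise controllers cannot do this at any rank, and we find their growth rates. For linear controllers this requires a quantitative controllability theory in which the only nonlinearity is a frozen block that cannot be run backward.

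## 2. Related Works

**Parameter-Efficient Fine-Tuning** Zeng & Lee (2024) bound the rank that LoRA needs to represent a target network. We follow the control formulation of Zhang et al. (2024). Within that formulation, Nguyen et al. (2026) compare linear and nonlinear controllers experimentally and leave the theory of the nonlinear ones open.

**Control for Machine Learning** Simultaneous controllability of many points is known for broad control families (Cuchiero et al., 2020; Agrachev & Sarychev, 2020; Cheng et al., 2023). Closest to linear adapters are Duan & Cai (2023) and Cai & Duan (2025), who combine affine controls with one fixed nonlinearity. For sequences, Agrachev & Letrouit (2024) treat generic equivariant fields, and Marcotte & Bruna (2026) treat two frozen attention blocks that may be applied with either sign. These results give no growth rate for the cost. Geshkovski et al. (2024) and Alcalde et al. (2025) interpolate with fully trainable transformers. Like us, the latter use hard attention to extreme tokens.

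**Cost of Control** Explicit ReLU controls, with estimates of their complexity or norm, appear in Ruiz-Balet & Zuazua (2023), Álvarez-López et al. (2024) and Hernández & Zuazua (2024). Our ReLU upper bound adapts the coordinate-wise scheme of the first two. The matching lower bound is in the spirit of norm-based capacity estimates (Barron, 1993; E et al., 2022). Cheng et al. (2026) identify minimal approximation time with a sub-Finsler distance. Our cost is a finite-sample analogue with a drift. Other borrowed tools are credited where they are used.

## 3. A Control Formulation of Fine-Tuning Cost

### 3.1. Preliminary and Notations

A *sequence* is $X=(x^1,\dots,x^m)\in(\mathbb R^d)^m=\mathbb R^D$, with $d,m\ge2$. We write $\|X\|=\max_i|x^i|$, $\bar x$ for the mean token, and $x_a$ for the $a$-th coordinate of a token. The *width* of $X$ along a unit vector $w$ is $\max_{i,j}\langle w,x^i-x^j\rangle$.

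An *ensemble* $\mathbf X=(X_1,\dots,X_N)$ has $n=Nm$ tokens. It is

- *admissible* if no sequence repeats a token and no sequence is a permutation of another;
- *distinct* if all $n$ tokens differ;
- *$\Delta$-separated* if all $n$ tokens are at least $\Delta$ apart.

Admissible ensembles may share patches between samples. The letters $c,C$ denote positive constants that may change from line to line.

### 3.2. Dynamics of Controlled Transformers

Every sample follows the same equation
$$\dot X(s)=h(X(s),s)+g(X(s),u(s)),\qquad s\in[0,1].\tag{1}$$
The frozen field $h$ is measurable in $s$, equivariant under token permutations, bounded by $L$, and $L$-Lipschitz for $\|\cdot\|$. Its flow over $[0,1]$ is $\varphi$, so $\varphi(\mathbf X)$ is the ensemble of frozen features.

A control of rank $r$ is a bounded measurable function $u=(U,A,b)$ with values in $\mathbb R^{d\times r}\times\mathbb R^{r\times d}\times\mathbb R^r$. Put $z^i=U(Ax^i+b)$. The three controllers are
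$$g_{\rm lin}^i=z^i,\qquad g_\sigma^i=U\sigma(Ax^i+b),\qquad g_{\rm ANC}^i=z^i+\frac{\sum_j e^{\langle z^i,z^j\rangle}z^j}{\sum_j e^{\langle z^i,z^j\rangle}}.\tag{2}$$
Here $\sigma$ acts elementwise, is 1-Lipschitz, and vanishes at $0$. The third controller is that of Zhang et al. (2024, Eqs. 14–15).

### 3.3. The Cost of a Controller

**Definition 3.1.** The *cost* of a control is its weight-decay penalty
$$\int_0^1\omega(s)\,ds,\qquad \omega=\tfrac12\big(\|U\|_F^2+\|A\|_F^2+|b|^2\big).$$

Since $\omega\ge\|U\|_F\|(A,b)\|_F$, each controller in (2) satisfies $\|g\|\le2\omega(1+\|X\|)$. At cost at most $B$ we therefore have
$$1+\|X(s)\|\le(1+L+\|X(0)\|)e^{2B}.\tag{3}$$
A rank-one control is given by a vector $v$ and an affine function $t(x)=\langle w,x\rangle+\beta$. For the linear, ReLU and ANC controllers we may balance the two factors, which gives $\omega=|v|\,|(w,\beta)|$.

## 4. Cost Analysis of Token-Wise Controllers

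### 4.1. Linear Controllers Pay a Polynomial Cost

Let $\nu(x)=x/\sqrt{1+|x|^2}$, which is RMS normalization up to a choice of units. We use two assumptions, for the linear controller only.

**(A)** We have $h(X,s)=H_s(\nu(x^1),\dots,\nu(x^m))$. The maps $H_s$ are holomorphic and uniformly bounded on a fixed complex neighborhood of the product of the closed unit balls.

**(B)** On some interval $[s_0,1]$ with $s_0<1$, the field is one transformer block with an analytic activation $\psi$:
$$h(X)^i=\sum_l\sum_j\operatorname{softmax}_j\big(\langle p^i,K_lp^j\rangle\big)V_lp^j+W_2\psi(W_1p^i+c_0),\qquad p^i=\nu(x^i).$$
The matrix $M=\sum_lV_l$ is not scalar. The quadratic field $Q(x)=\frac12W_2\big(\psi''(c_0)\odot(W_1x)^{\odot2}\big)$ has nonzero divergence and is not of the form $\langle a,x\rangle x$.

Assumption (A) holds for bounded weights and analytic activations such as GELU. If $\psi$ is not affine, the conditions on $M$ and $Q$ fail only on a proper analytic subset of the weights. They thus hold for almost every block.

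**Theorem 4.1.** *Let $g=g_{\rm lin}$ and assume (A). Constants may depend on $d,m,h,\kappa$.*

*(i) Let $1\le B\le cN^{1/(D+1)}$. For every $\mathbf X$ and every rank, the target ensembles with tokens in the unit ball that are reachable at cost at most $B$ have volume at most $\exp\big(-cN(N/B)^{1/D}\big)$.*

*(ii) Assume also (B) and $d\ge3$. Fix $\kappa\ge1$ and let $N$ be large. If $\varphi(\mathbf X)$ and $\mathbf Y$ are $N^{-\kappa}$-separated with tokens in the unit ball, a rank-one control of cost at most $N^{1/(D+1)}(\log N)^C$ steers $\mathbf X$ exactly to $\mathbf Y$.*

*Proof Idea.* Normalization identifies token space with a hemisphere, on which both $h$ and the linear controls are analytic. A flow of cost $B$ is then a composition of $O(B)$ uniformly analytic maps, and counting these gives (i).

For (ii), let $k\approx N^{1/(D+1)}$. We hash the sequences into about $k^D$ buckets. Lie brackets of length $O(k)$ can address one bucket, and about $k$ different hashes determine all samples. This gives local controllability with radius about $e^{-k}$. About $k$ doubling steps enlarge the radius to order one. The same construction run backward from $\mathbf Y$ meets the forward one by a fixed-point argument. □

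*Remark 4.2.* Full proofs of all theorems are in the appendix. Linear controllers violate the spanning condition of Zhang et al. (2024) once $N>D+1$, yet part (ii) shows that they remain globally controllable. For LayerNorm, part (i) applies on the subspace of centered tokens, provided the controller is confined to that subspace.

### 4.2. An Activation Lowers the Cost to a Logarithm

**Theorem 4.3.** *Let the tokens of $\varphi(\mathbf X)$ lie in the unit ball. The following hold with absolute constants.*

*(i) Give each sample two candidate targets at distance at least $1/2$. For any $\sigma$ and any rank, controls of $g_\sigma$ with cost at most $c\log N-C(L+\log D)$ fit at most a fraction $e^{-cN}$ of the $2^N$ assignments to within mean error $\frac1N\sum_\alpha\|X_\alpha(1)-Y_\alpha\|\le\frac1{100}$.*

*(ii) Let $d\ge3$ and $0<\Delta\le1$. If $\varphi(\mathbf X)$ and $\mathbf Y$ are $\Delta$-separated with tokens in the unit ball, a rank-one ReLU control of cost at most $C\log(ND/\Delta)$ steers $\mathbf X$ exactly to $\mathbf Y$.*

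*Proof Idea.* Random sampling replaces a control of cost $B$ by about $e^{O(B)}$ neurons, whatever its rank. This gives (i). For (ii), a dilation by $T$ costs $O(\log T)$ and makes each later single-token move $T$ times cheaper. □

## 5. Cost Analysis of Cross-Patch Attention

### 5.1. One Budget for Datasets of Every Size

**Theorem 5.1.** *Let $\mathbf X$ and $\mathbf Y$ be admissible, with the tokens of $\varphi(\mathbf X)$ and $\mathbf Y$ in the unit ball. Suppose that every sequence of $\varphi(\mathbf X)$ and of $\mathbf Y$ has width at least $\gamma\in(0,1]$ along one of $k$ fixed orthonormal vectors. Then a rank-one ANC control of cost at most*
$$Ck\log(d/\gamma)$$
*steers $\mathbf X$ exactly to $\mathbf Y$. The constant $C$ is absolute.*

*For $k=1$ this is optimal. If $h=0$ and $N\ge d$, some such data require cost at least $c\log(d/\gamma)-C$ at every rank.*

One may always take $k=d$, since a sequence of diameter $\delta$ has width at least $\delta/\sqrt d$ along some axis. For data in a ball of radius $R\ge1$, rescaling the construction gives the bound $CRk\log(dR/\gamma)$.

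*Proof Idea.* A large control acting briefly has bounded cost, but it makes the attention hard. A token with $t>0$ then moves at a speed set by the largest value of $t$ in its sequence, and it stops on reaching $\{t=0\}$. This is a sliding motion in the sense of Filippov (1988). It erases one coordinate of arbitrarily many tokens at a fixed price.

Two ensembles that differ only in erased coordinates can therefore be brought arbitrarily close together. We join them by a negligible correction and run the second erasure backward. Moving one token of each sequence far away, at cost $O(\log(d/\gamma))$, makes all $d$ coordinates cheap to erase. □

*Remark 5.2.* The bound does not depend on how close different samples are. Under $g_\sigma$, by contrast, the input–output map is $e^{L+B}$-Lipschitz. Sending two nearly identical samples to different targets then has unbounded cost even when $N=2$.

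### 5.2. Comparison of the Three Controllers

Fix $d\ge3$, $m\ge2$, $\kappa\ge1$, and a frozen model satisfying (A) and (B). Let $\mathcal D_N$ consist of the $N^{-\kappa}$-separated ensembles with tokens in the unit ball whose sequences have diameter at least $1/4$. Let $\mathcal C_g(N)$ be the supremum, over $\varphi(\mathbf X),\mathbf Y\in\mathcal D_N$, of the infimal cost of steering $\mathbf X$ to $\mathbf Y$.

**Corollary 5.3.** *For all large $N$, uniformly in the rank $r\ge1$,*
$$cN^{\frac1{D+1}}\le\mathcal C_{\rm lin}(N)\le N^{\frac1{D+1}}(\log N)^C,\qquad c\log N\le\mathcal C_{\rm ReLU}(N)\le C\log N,\qquad \mathcal C_{\rm ANC}(N)\le C.$$

Thus no increase in rank substitutes for a change of controller. The result also has a statistical consequence. ANC realizes all binary assignments on arbitrarily large datasets within a fixed budget, so the integrated weight decay alone does not bound its capacity.

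## 6. Conclusion

Linear, ReLU and attention controllers can all steer a generic frozen transformer exactly, at costs that are respectively polynomial, logarithmic and constant in the sample size. This gives a precise sense in which cross-patch attention is the strongest of the three.

The results have limits. They concern continuous depth, and the controls switch many times and have large amplitude, which is essential to our proof of Theorem 5.1. They do not describe what gradient descent finds. The exponent in Theorem 4.1 is asymptotic in $N$ at fixed $D$. Theorem 4.3 does not cover multiplicative gates, which can also produce jumps.

## Impact Statement

This work is theoretical, and we see no direct societal risk arising from it.

## A. Proofs of the Theorems

Sections A.3–A.5 can be read independently of A.1–A.2.

### A.1. Proof of Theorem 4.1(i)

Lift a token to $\xi=(p,y)=(x,1)/\sqrt{1+|x|^2}\in S^d$, so that $p=\nu(x)$. Equation (1) becomes
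$$\dot\xi^i=\big(I-\xi^i\xi^{i\top}\big)\big(UAp^i+y^iUb+y^iH_s(p^1,\dots,p^m)^i,\ 0\big).$$
This field is tangent to $\mathcal K=(S^d)^m$. It is holomorphic and bounded by $C(1+\omega(s))$ on a complex $r_0$-neighborhood of $\mathcal K$, with $r_0$ fixed.

Split $[0,1]$ into $J=\lceil CB\rceil$ intervals, on each of which this bound integrates to at most $r_0/16$. The flow over each interval is holomorphic on the $r_0/2$-neighborhood and moves points by at most $r_0/16$. It is 2-Lipschitz on $\mathcal K$. For pairs closer than $r_0/4$ this follows from Cauchy's estimate, and for the other pairs from the displacement bound.

We count these flows as in Kolmogorov & Tikhomirov (1959). Cover $\mathcal K$ by finitely many analytic images of $[-1,1]^D$, with charts that map the complex polydisc of radius 2 into the $r_0/2$-neighborhood. In each chart, the Taylor coefficients of degree $j$ of a flow are $O(2^{-j})$. For $\ell\ge1$, round those of degree at most $C\ell$ to precision $e^{-C\ell}$. This sorts the flows into at most $\exp(C\ell^{D+1})$ classes, within which they differ by at most $e^{-\ell}$ on $\mathcal K$.

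Two controls with the same list of $J$ classes give lifted endpoints within $2^Je^{-\ell}$ of each other, for every input. The lift is bi-Lipschitz on the unit ball. The reachable volume is therefore at most
$$\exp(CJ\ell^{D+1})\,(C2^Je^{-\ell})^{ND}.$$
Take $\ell=c_1(N/B)^{1/D}$, with $c_1$ so small that $CJ\ell^D\le ND/4$. If $c$ in the hypothesis is small enough, then $C2^J\le e^{\ell/2}$. The volume is then at most $e^{-ND\ell/4}$. □

### A.2. Proof of Theorem 4.1(ii)

We write "polylog" for a quantity bounded by $(\log N)^C$. Let $k$ be the least power of two with $k^{D+1}\ge N$, and let $\delta_0=N^{-\kappa-1}$. Use the zero control until time $1-\delta_0$. The ensemble at that time is still $N^{-\kappa}/2$-separated, and we call it the *starting ensemble*.

Put $f=h-h(0)$ on the final interval. Since $\nu(x)=x+O(|x|^3)$ and the attention weights are $1/m+O(\|X\|^2)$, the linear and quadratic terms of $f$ are
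$$f_1(X)^i=A_0x^i+M\bar x,\qquad f_2(X)^i=Q(x^i)$$
for some matrix $A_0$.

By (B), some $v$ has $Q(v)\notin\mathbb Rv$. After one fixed linear change of token coordinates, we may assume that $Q(e_2)=e_1$. We may also assume that $f$ is holomorphic and bounded on a complex polydisc of radius $1000$. Costs, radii and separations change by constant factors.

We first allow *impulsive controls*. These are finite successions of two kinds of operation:

- A flow of $f$ for time $t\ge0$. It costs $O(t)$, for the bias that cancels $h(0)$.
- An instantaneous token-wise affine map of positive determinant. If it and its inverse have coefficients at most $e^\ell$, it is a product of rank-one flows of total cost $O(1+\ell)$.

For the last claim, use the singular value decomposition and write rotations as products of shears. A long translation is a dilation-conjugate of a unit translation. Impulses are removed in Step 5.

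#### Step 1: Computing with the frozen block

A *program* is a composition of affine maps of $\mathbb R^d$ with positive determinant and *threshold shears* $x_a\leftarrow x_a+c\,\mathbf 1[x_b>\beta]$, where $a\ne b$. It has *size* $\ell\ge2$ on $\Omega\subset\mathbb R^d$ if:

- it has at most $\ell$ gates;
- the coefficients of the gates and of their inverses, and all intermediate images of $\Omega$, are bounded by $e^\ell$;
- every threshold is evaluated with margin at least $e^{-\ell}$.

A program has a constant Jacobian, and its inverse is a program.

**Lemma A.1.** *Given a program of size $\ell$ on $\Omega$ and $\eta\in(0,1)$, there is an impulsive control of duration at most $\eta$ and cost at most $(\ell+\log(1/\eta))^C$ with the following property. On $\Omega^m$, its flow and Jacobian are within $\eta$ of those of the token-wise program.*

*Proof.* Let $S=\operatorname{diag}(\epsilon^8,\epsilon,\epsilon^3,\dots,\epsilon^3)$ and $t=\epsilon^6$. We have $e^{tf}(X)=X+tf(X)+O(t^2)$. Hence $S^{-1}e^{tf}S$ adds
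$$\epsilon^{-1}\big((A_0)_{12}x^i_2+M_{12}\bar x_2\big)+(x^i_2)^2+O(\epsilon)$$
to $x^i_1$, and changes the other coordinates by $O(\epsilon^4)$. This holds on any fixed complex ball, and still holds if the first coordinates are $O(1/\epsilon)$.

Conjugating by the sign change of coordinates 2 and 3 reverses the $\epsilon^{-1}$ term. The composition of the two maps is therefore the shear $x_1\leftarrow x_1+2x_2^2$, with error $O(\epsilon)$ and cost $O(\log(1/\epsilon))$. Cauchy's estimate gives the same error in $C^1$. Conjugating by signed permutations and diagonal scalings gives every shear $x_a\leftarrow x_a+cx_b^2$ on any ball. The cost is logarithmic in the radius, the coefficient and the accuracy.

For thresholds we use the amplification map of Valiant (1984). Let $q(t)=1-t^2$. On $[0,1]$, the increasing map $q\circ q$ has superattracting fixed points $0$ and $1$, and one repelling fixed point $t_*=(\sqrt5-1)/2$. On $\{|t-t_*|\ge\theta\}$, its $O(\log(1/\theta)+\log(1/\eta'))$-fold iterate is thus within $\eta'$ of $\mathbf 1[t>t_*]$ in $C^1$.

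Choose a third coordinate $x_o$. Let $P$ send $x_b$ to $t_*+e^{-\ell}(x_b-\beta)/8$ and then iterate
$$(x_b,x_o)\mapsto(q(x_b)-\iota x_o,\ x_b)$$
an even number of times, with $\iota>0$ small. Both $P$ and $P^{-1}$ are compositions of allowed affine maps and quadratic shears. The map $P^{-1}\circ(x_a\leftarrow x_a+cx_b)\circ P$ changes only $x_a$, and it approximates the threshold shear in $C^1$.

Put $\ell'=\ell+\log(1/\eta)$. It suffices to use $(\ell')^C$ iterations and $\iota=\exp(-(\ell')^{C'})$. The resulting composition has polynomially many gates in $\ell'$. Near the relevant points, their first two derivatives are at most the exponential of a polynomial in $\ell'$. An accuracy of $\exp(-(\ell')^{C''})$ per gate therefore suffices. □

We may also use *erasures* $x_a\leftarrow0$. Replacing them by multiplication by $\exp(-(\ell')^C)$ gives a genuine program of size polynomial in $\ell'$, whose values and Jacobian differ by at most $\eta$.

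We need one subroutine, called *reading*. Suppose that the integer nearest to $x_a$ lies in $[0,2^w)$ and that $x_o=0$. For $j=w-1,\dots,0$, perform
$$x_o\leftarrow x_o+\mathbf 1[x_a>2^j-\tfrac12],\quad x_a\leftarrow x_a-2^jx_o,\quad x_b\leftarrow x_b+c_jx_o,\quad x_o\leftarrow0.$$
This leaves the remainder $\operatorname{rem}(x_a)\in(-\frac12,\frac12)$ in $x_a$. It also adds any chosen linear combination of the bits to $x_b$. The margins are at least the distance from $x_a$ to the half-integers.

#### Step 2: Hashing

Let $\Gamma=\{0,\frac1k,\dots,\frac{k-1}k\}^d$. A *hash* $\chi$ assigns a point of $\Gamma$ to each of the $n$ tokens. Given distinct $z_1,\dots,z_m\in\Gamma$, the corresponding *bucket* consists of the tokens hashed to $z_1$ whose sequence is hashed onto $\{z_1,\dots,z_m\}$. Different buckets are disjoint. This is a variant of the count-min sketch (Cormode & Muthukrishnan, 2005).

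Call $\lambda\in(\mathbb R^d)^n$ *visible* for $\chi$ if some coordinate of its sum over some bucket has absolute value at least $1/N$.

**Lemma A.2.** *Fix $C_0$. There are $R=O(k\log N)$ hashes $\chi_1,\dots,\chi_R$ such that every unit vector is visible for one of them. There are also programs $\Psi_1,\dots,\Psi_R$ of polylog size, with a common Jacobian $\Lambda$, such that $\Psi_j$ sends each starting token to within $N^{-C_0}$ of its value under $\chi_j$.*

*Proof.* A random rotation makes the first coordinates $N^{-\kappa-3}$-separated with positive probability. After a dilation and a suitable shift, they lie in $[0,N^C]$, are at least 2 apart, and are at distance at least $1/(4n)$ from the half-integers. Their nearest integers are distinct *addresses* of $O(\log N)$ bits.

Let $p=\lceil4\log N\rceil$. Evaluate a random polynomial of degree less than $mp$ at the addresses, over a binary field of size $N^{O(1)}$, and keep $d\log_2k$ bits. This hash is uniform and $mp$-wise independent (Wegman & Carter, 1981).

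Let $G$ be the $n\times n$ matrix $\sum\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B}^\top$, summed over buckets $\mathcal B$. Let $\pi_0=1-o(1)$ be the probability that a given sequence has no internal collision. Then
$$\mathbb EG=\pi_0I+\pi_0(m-1)!\,k^{-D}O,$$
where $O$ has entry 1 for tokens in different sequences and 0 otherwise. As $O\succeq-mI$, we get $\mathbb EG\succeq\frac34I$.

The norm of $G$ is the largest bucket size. Put $P_0=\lceil e^2m!\,k\rceil$. A given bucket has at least $P_0$ elements with probability at most
$$\binom Np(m!/k^D)^p\Big/\binom{P_0}p\le e^{-p}\le N^{-4}.$$
There are $O(N)$ buckets, and $\|G\|\le N$. Thus $G'=G\,\mathbf 1[\|G\|\le P_0]$ satisfies $\mathbb EG'\succeq\frac12I$.

We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $n\times n$ matrices of norm at most $P_0$ whose sum has expectation at least $\mu I$, it bounds the probability that $\lambda_{\min}\le\mu/2$ by $ne^{-\mu/(8P_0)}$. Hence some $R=O(k\log N)$ hashes satisfy $\sum_jG_j\succeq(R/4)I$. For a unit $\lambda$, the squared coordinates of its bucket sums add up to at least $R/4$. There are at most $RND$ nonzero terms, so one coordinate has size at least $(4ND)^{-1/2}\ge1/N$.

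It remains to write the hash as a program. It is computed from the address and the seed by a fixed Boolean circuit of polylog size. Erase $x_2,\dots,x_d$ and read the address into $x_2$. Append the seed and a constant bit by a translation. All wires are stored as binary digits of $x_2$.

To evaluate a gate, erase $x_1$, copy $x_2$ into it, and read it so as to append the two-bit sum of two wires to $x_2$. This supplies their XOR and their AND.

At the end, erase $x_1$ and read the output bits into it. Move them one at a time to the other coordinates by
$$x_a\leftarrow x_a+2^i\mathbf 1[x_1>2^j-\tfrac12],\qquad x_1\leftarrow x_1-2^j\mathbf 1[x_a>2^i-\tfrac12].$$
Here $2^j$ is the top remaining place of $x_1$, and $x_a<2^i$ beforehand. Finally divide by $k$. The seed enters only through a translation, so the Jacobian does not depend on it. □

#### Step 3: Probing a bucket

Write $\operatorname{ad}_VW=[V,W]=DW\,V-DV\,W$. The *generators* are $f_1$, $f_2$, and the token-wise fields $e_a$ and $x_be_a$. A *word* of length $q$ is $\operatorname{ad}_{V_1}\cdots\operatorname{ad}_{V_q}e_1$, where each $V_j$ is a generator.

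**Lemma A.3.** *Fix distinct $z_1,\dots,z_m\in\Gamma$ and an index $a$. There is a combination $V$ of words of length at most $Ck$, with total absolute coefficient at most $e^{Ck}$, having the following property. If the tokens of $X$ are within $\eta\le1$ of their hash values, then $V(X)^i$ is within $k^C(\eta+e^{-k})$ of $e_a$ when token $i$ is in the bucket, and of $0$ otherwise.*

*Proof.* Under brackets with linear fields, the homogeneous quadratic fields split into two non-isomorphic irreducible modules. These are the divergence-free fields and the fields $\langle a,x\rangle x$. By (B), $Q$ has a nonzero component in each. So the generators produce every token-wise quadratic field.

They also produce $M\bar x$, and hence $M'\bar x$ for every $M'$ in the Lie ideal of $\mathfrak{gl}_d$ generated by $M$. This ideal contains $\mathfrak{sl}_d$. In particular they produce $T(X)^i=e_1\sum_jx^j_2$.

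Quadratic fields generate the higher polynomial fields (Cuchiero et al., 2020). We need explicit identities. For $o\ne a$,
$$[x_bx_oe_b,\,x^\alpha e_a]=(\alpha_b-\delta_{ab})x^\alpha x_oe_a,\qquad[x_a^2e_a,\,x_a^{j-1}e_a]=(j-3)x_a^je_a,$$
$$[x_a^2e_o,\,x_ax_oe_a]=x_a^3e_a-2x_a^2x_oe_o.$$
These express each monomial field of degree $j\ge3$ through brackets of quadratic monomials with monomials of degree $j-1$, with total coefficient at most 3. By induction, its operator $\operatorname{ad}$ is a combination of products of $O(j)$ generator operators, with total coefficient at most $C^j$.

Let $\phi(t)=k^{-1}\sum_{j<k}\cos(2\pi jt)$. Let $S$ be a fixed polynomial with $S(0)=0$ and $S(1)=1$, whose first $2m+1$ derivatives vanish at both points. Then $\pi_z(x)=\prod_bS(\phi(x_b-z_b))$ agrees to order $2m+1$ with the constant 1 at $z$, and with the constant 0 at the other points of $\Gamma$.

Put $L_1=\pi_{z_1}(x)x_1e_a$ and $L_l=\pi_{z_l}(x)x_1e_2$ for $l\ge2$. Consider
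$$\operatorname{ad}_{L_1}\operatorname{ad}_T\operatorname{ad}_{L_2}\cdots\operatorname{ad}_T\operatorname{ad}_{L_m}e_1.$$
At a point of $\Gamma^m$ we may treat each $\pi_z$ as locally constant. Each pair $\operatorname{ad}_T\operatorname{ad}_{L_l}$ then multiplies $e_1$ by the number of tokens at $z_l$. Up to sign, the value at token $i$ is
$$e_a\mathbf 1[x^i=z_1]\prod_{l\ge2}\#\{j:x^j=z_l\},$$
which is $e_a$ times the indicator of the bucket.

This field is $k^C$-Lipschitz on $[-2,2]^D$. Each $L_l$ is entire and is bounded by $e^{Ck}$ on the polydisc of radius 8. Replace it by its Taylor polynomial of degree $C'k$. The $C^{2m+1}$ error on $[-2,2]^d$ is at most $e^{-k}$, and the coefficients sum to at most $e^{Ck}$. □

The next standard estimate lets us exploit brackets without running $f$ backward.

**Lemma A.4.** *Let $F$ be holomorphic with $|F|\le1$ on the polydisc of radius 100, in any dimension. Suppose $|F(z^*)|\ge e^{-\ell}$, with $\ell\ge1$ and $\|z^*\|_\infty\le1$. Then every real cube of half-width $\delta\le1$, centered at a point $z^0$ with $\|z^0\|_\infty\le1$, contains a point where $|F|\ge\exp(-C\ell\log(2/\delta))$.*

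*Proof.* First let $F$ be a function of one variable, bounded by 1 on $|\zeta|\le10$ and by $\eta$ on $[-\delta,\delta]$. Interpolate at $j+1$ equally spaced points of that interval. The formulas of Lagrange and Hermite give
$$|F(\zeta)|\le\eta(2e/\delta)^j+4^{-j-1}\qquad(|\zeta|\le1).$$
If $|F(\zeta)|\ge e^{-\ell}$ at one such point, taking $j=\lceil\ell\rceil$ gives $\eta\ge\exp(-C\ell\log(2/\delta))$.

Apply this with $\delta=1$ on the line $\operatorname{Re}z^*+\zeta\operatorname{Im}z^*$. We get a real point $z'$ with $\|z'\|_\infty\le2$ and $|F(z')|\ge e^{-C\ell}$. Apply it again, with $\delta/3$, on the line $z^0+\zeta(z'-z^0)$. □

**Lemma A.5.** *Let $C_0$ be large and $\eta\in(0,1)$. Let $\lambda$ be a unit vector visible for $\chi$, and let $|\mu-\lambda|\le N^{-C_0}$. Let the tokens of $\mathbf Z$ be within $2N^{-C_0}$ of their hash values. Then there is an impulsive control, called a probe, whose flow $\Phi$ satisfies*
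$$|\langle\mu,D\Phi(\mathbf Z)^{-1}e_1\rangle|\ge\tau:=\exp\big(-Ck\log k\,\log(k/\eta)\big).$$
*Its cost, its duration and its $C^1$ distance from the identity on $[-2,2]^D$ are at most $\eta$.*

*Proof.* By visibility and Lemma A.3, some word $W$ of length $q\le Ck$ has $|\langle\mu,W(\mathbf Z)\rangle|\ge e^{-Ck}$. If its $j$-th generator is a token-wise affine field, let $\Phi_j$ be the flow of that field for time $t_j$. Otherwise let $\Phi_j$ be the flow of $X\mapsto f(\varsigma_jX)$ for time $t_j$. For $\varsigma_j>0$ and $t_j\ge0$, this is a forward flow of $f$ conjugated by the dilation $\varsigma_j$.

Put $\Phi=\Phi_q\circ\dots\circ\Phi_1$ and $F(t,\varsigma)=\langle\mu,D\Phi(\mathbf Z)^{-1}e_1\rangle$. This function is holomorphic and bounded by $CN$ for $|t_j|\le c/k$ and $|\varsigma_j|\le100$.

Its coefficient of $t_1\cdots t_q$ is the pairing of $\mu$ with the iterated bracket of the chosen fields. Since $f(\varsigma X)=\varsigma f_1+\varsigma^2f_2+\cdots$, the number $\langle\mu,W(\mathbf Z)\rangle$ is a Taylor coefficient of $F$. By Cauchy's estimate, $|F|\ge e^{-Ck\log k}$ somewhere on the polydisc that is 100 times smaller.

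Rescale the $t_j$ and apply Lemma A.4 to $F/(CN)$, with $\delta=c\eta/k$. Center the cube at rescaled times equal to $\delta$ and at $\varsigma_j=1$. Every point of this cube has nonnegative times and satisfies the required smallness. □

#### Step 4: Local controllability

We perform $R$ rounds. Round $j$ realizes $\Psi_j$, applies some probes, and realizes $\Psi_j^{-1}$. Fix neighborhoods of radius $e^{-\rm polylog}$ of the relevant tokens on which these programs keep half their margins.

Use accuracy $\eta=e^{-\rm polylog}$ in Lemmas A.1 and A.5. As long as at most $N^2$ probes are used, the accumulated errors in values and Jacobians are at most $N^3e^{\rm polylog}\eta$, where this polylog does not depend on $\eta$. The reason is that every product of consecutive ideal Jacobians is $I$ or $\Lambda^{\pm1}$.

Choose $\eta\le\delta_0N^{-4}$ so small that the following hold:

- all tokens stay in the chosen neighborhoods;
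- during probing, the tokens are within $2N^{-C_0}$ of their hash values;
- during probing, the Jacobian $\mathcal J$ of the flow so far satisfies $\|\Lambda\mathcal J^{-1}-I\|\le N^{-C_0}$.

After each probe, record the vector $v=\Lambda\mathcal J^{-1}e_1\in\mathbb R^{ND}$. Let $\mathcal G$ be the sum of the matrices $vv^\top$ recorded so far.

In round $j$, continue probing as long as some unit $\lambda$ that is visible for $\chi_j$ has $\lambda^\top\mathcal G\lambda\le\tau^2$. Apply Lemma A.5 with $\mu=(\Lambda\mathcal J^{-1})^\top\lambda$. The new vector has $|\langle\lambda,v\rangle|\ge\tau$. As in the elliptical potential argument (Abbasi-Yadkori et al., 2011), $\det(I+\mathcal G/\tau^2)$ grows by the factor
$$1+v^\top(\tau^2I+\mathcal G)^{-1}v\ge1+\frac{\langle\lambda,v\rangle^2}{\lambda^\top(\tau^2I+\mathcal G)\lambda}\ge\frac32.$$
After $J$ probes this determinant is at most $(1+4nJ/\tau^2)^{ND}$. Since $\log(1/\tau)\le k\,{\rm polylog}\le\sqrt N$, the count $J$ never reaches $N^2$. Every unit vector is visible in some round, so at the end $\mathcal G\succeq\tau^2I$. The total cost is at most $k\,{\rm polylog}$.

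Now insert a translation $b_le_1$ after the $l$-th probe, and let $E(b)$ be the final ensemble. The columns of $DE(0)$ are the recorded vectors multiplied by $\mathcal J_{\rm end}\Lambda^{-1}$. So, for some $a_0=e^{-k\,\rm polylog}$, the least singular value of $DE(0)$ is at least $a_0$.

The field $h$ has bounded first and second derivatives, and the impulses expand by at most $e^{C\cdot\rm cost}$. After decreasing $a_0$, we may therefore assume $\|D^2E\|\le1/a_0$. By the contraction principle, $E$ has a continuous right inverse on the ball of radius $a_0^3/4$ about $E(0)$, with $|b|\le a_0^2/2$. This ball contains a cube $\mathcal B_0$ of radius $e^{-k\,\rm polylog}$. The translations have negligible cost.

#### Step 5: From local to global

We use a simple form of covering relations (Zgliczyński & Gidea, 2004). Split the coordinate indices into nonempty sets $I$ and $I'$. A continuous map $F$ *stretches* a box $\mathcal B$ across a box $\mathcal B'$ if, for some invertible affine map $\Theta$ and all $\mathbf Z\in\mathcal B$ and $y\in\mathcal B'_I$,
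$$\Theta^{-1}\big(y-F(\mathbf Z)_I+\Theta\mathbf Z_I\big)\in\operatorname{int}\mathcal B_I,\qquad F(\mathbf Z)_{I'}\in\operatorname{int}\mathcal B'_{I'}.\tag{4}$$
This property survives small uniform perturbations of $F$. It also survives shrinking $\mathcal B'_I$.

Let $\theta_0=1/(4ND)$, and let $\mathcal B$ be a cube of radius $\varrho\le\theta_0/8$ with bounded center $\mathbf Z^0$. Choose a shift $\theta\in[0,1]$ so that, at the center, all numbers $4x_a-\theta$ are at distance at least $\theta_0$ from the half-integers. The excluded shifts have measure at most $1/2$.

By reading, the map that erases the coordinates in $I'$ and sends each $x_a$ with $a\in I$ to $\operatorname{rem}(4x_a-\theta)$ has polylog size on $\mathcal B$. Realize it by a map $F$ with accuracy $\delta_0N^{-4}$. Then $F$ stretches $\mathcal B$ across the cube of radius $2\varrho$ about $F(\mathbf Z^0)$, with
$$\Theta\mathbf Z_I=F(\mathbf Z^0)_I+4(\mathbf Z-\mathbf Z^0)_I.$$
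The new center is again bounded.

Starting from $\mathcal B_0$, at most $k\,{\rm polylog}$ such steps give a radius $\varrho\in(\theta_0/8,\theta_0/4]$. Shrink each $I$-side of this last cube to an interval on which $x_a/\varrho$ runs from $1/4$ below an integer to $1/4$ above it. A realization of the map $x_a\mapsto\operatorname{rem}(x_a/\varrho)$, again with $I'$ erased, stretches this box across $\mathcal B_*=[-\frac18,\frac18]^{ND}$.

Carry out Steps 2–5 forward from the starting ensemble with $I=\{1\}$. Carry them out backward in time from $\mathbf Y$ with $I=\{2,\dots,d\}$. This is possible because $-h$ also satisfies (B). Each half lasts less than $\delta_0/3$. The unused time moves tokens by $O(\delta_0)$, and we absorb it into the last forward map.

Next, spread each impulse over a very short interval taken from the unused time. The cost is unchanged, and all maps converge uniformly on compact sets as these intervals shrink. In each chain, precompose the first map with the perturbed $E$ and with the right inverse of the unperturbed $E$. All relations (4) persist, and the controls are now bounded.

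Finally, take one unknown ensemble in each box of the two chains, with a single unknown in $\mathcal B_*$. For each step $F$ from an unknown $\mathbf Z$ to the next unknown $\mathbf Z'$, update $\mathbf Z_I$ and $\mathbf Z'_{I'}$ by the two expressions in (4), with $y=\mathbf Z'_I$. The two chains use complementary sets $I$, so no coordinate is updated twice. Leave the remaining coordinates unchanged.

This is a continuous self-map of a product of boxes, so it has a fixed point by Brouwer's theorem. At that point $\mathbf Z'=F(\mathbf Z)$ for every step. The two halves join to give an exact control of cost at most $k\,{\rm polylog}$. □

### A.3. Fast Maneuvers

In this section $g$ is the rank-one ReLU or ANC controller.

For distinct ensembles, let $\rho(\mathbf X,\mathbf Y)$ be the infimum of the numbers $B$ with the following property. Take any frozen field, any $\mathbf X_j\to\mathbf X$ and $\mathbf Y_j\to\mathbf Y$, and any time intervals $I_j$ with $0<|I_j|\to0$. Then, for large $j$, a control on $I_j$ of cost at most $B$ steers $\mathbf X_j$ exactly to $\mathbf Y_j$.

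Halving the intervals gives the triangle inequality. Since $g$ is odd in $U$, time reversal gives symmetry.

For ANC with $z^i=Kv\,t_i$ and $t_i=t(x^i)$, we have $g^i=Kv(t_i+\mu_i)$. Here $\mu_i$ is the average of the $t_l$ with weights proportional to $e^{K^2|v|^2t_it_l}$. As $|K|\to\infty$,
$$\mu_i\to\max_lt_l\quad(t_i>0),\qquad \mu_i\to\min_lt_l\quad(t_i<0).\tag{5}$$
The error is at most $\log m/(K^2|v|^2|t_i|)$.

**Lemma A.6.** *If $\mathbf X$ is distinct, then $\rho(\mathbf X,\mathbf X)=0$, and $\rho(\mathbf X,\mathbf Y)\to0$ as $\mathbf Y\to\mathbf X$.*

*Proof.* Choose $w$ so that the $n$ values $\langle w,x\rangle$ differ. Use only offsets $\beta$ for which no $t_i$ vanishes. As $K\to\infty$, the fields $g/K$ converge uniformly near $\mathbf X$ to affine fields.

Together with the constant fields, obtained from $w=0$, these limits span $\mathbb R^{ND}$ at $\mathbf X$. For ReLU, their values form a triangular system. For ANC, moving the threshold across one token changes the field by a constant plus $v(\max_lt_l-\min_lt_l)$ at that token alone. This coefficient is positive because $m\ge2$.

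Choose a basis of $ND$ such fields. Apply them in turn, with amplitude $K=ND/|I_j|$, for times $|\tau_l|/K$ and with the signs of the $\tau_l$. The cost is $O(|\tau|)$.

The endpoint maps are continuous in $\tau$. They converge uniformly near $0$ to a composition of flows, which is a local diffeomorphism sending $0$ to $\mathbf X$. By Brouwer's degree, for every small ball of parameters their images contain a fixed neighborhood of $\mathbf X$ once $j$ is large. □

We use two consequences. First, a distinct ensemble may be perturbed slightly at arbitrarily small cost. Second, suppose that controls of cost $B$ always steer $\mathbf X_j$, during $I_j$, to ensembles converging to a distinct $\mathbf Z$. Then $\rho(\mathbf X,\mathbf Z)\le B$: use them on the first half of $I_j$, and Lemma A.6 on the second half.

### A.4. Proof of Theorem 4.3

**Part (i).** Let the cost be at most $B$, and put $R=e^{C(B+L+1)}$. By (3), all tokens stay in the ball of radius $R$.

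Write the control field as $\sum_la_l(s)\,n_{l,s}(x)$, where $n_{l,s}(x)=v\,\varsigma(\langle w,x\rangle+\beta)$. Here $|v|=|(w,\beta)|=1$, and $\varsigma$ is a 1-Lipschitz function with $\varsigma(0)=0$. The weights $a_l\ge0$ have total mass $B_0=\int\sum_la_l\,ds\le B$.

We use Maurey's sampling argument, as in Barron (1993). Draw $J$ independent pairs $(s_j,l_j)$ with density $a_l(s)/B_0$, and let $n_j$ be the corresponding neurons. Let $\tilde X$ follow $h$ and jump by $(B_0/J)n_j(\tilde X)$ at time $s_j$. Put
$$\mathcal E(s)=\int_0^sg(X,u)\,ds'-\frac{B_0}J\sum_{s_j\le s}n_j(X(s_j)).$$
Gronwall's inequality gives $\|X(1)-\tilde X(1)\|\le e^{L+B}\sup_s\|\mathcal E(s)\|$. Symmetrization, followed by Doob's inequality with the draws ordered by time, gives
$$\mathbb E\sup_s\|\mathcal E(s)\|\le CBR\sqrt{m/J}.$$
So, with $J=\lceil mR^C\rceil$, some draw has mean error at most $1/200$ over the $N$ samples.

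Round $B_0$, $v$, $(w,\beta)$ and the restriction of $\varsigma$ to $[-2R,2R]$ to precision $R^{-C}$. Round the times to precision $R^{-C}/J$. This adds an error of at most $1/200$, and it leaves at most $\exp(D^2R^{C'})$ possible systems.

Two assignments fitted by controls with the same rounded system have mean distance at most $1/25$. They therefore differ on at most $0.08N$ samples. Each rounded system thus accounts for at most $2^{N/2}$ assignments. Under the stated bound on $B$ we have $D^2R^{C'}\le N/10$, which proves (i).

**Part (ii).** It suffices to bound $\rho(\varphi(\mathbf X),\mathbf Y)$, since we may use the zero control until just before time 1.

Let $\Delta'=c\Delta/(n^2\sqrt d)$. In a random orthonormal basis, with positive probability, coordinate 2 of $\varphi(\mathbf X)$ and coordinate 1 of $\mathbf Y$ are both $\Delta'$-separated. Put $T=Cn/\Delta'$.

Suppose that coordinate $b$ is $\Delta'$-separated, and let $o\ne b$. Replace $x_b$ by $x_b'=Tx_b$ and $x_o$ by $x_o'=x_o+T$. A dilation of one coordinate is a composition of two ReLU flows. The translation is a dilation-conjugate of a unit translation. The cost is therefore $O(\log T)$.

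The ratios $x_b'/x_o'$ are now $\Delta'/2$-separated. For each token, a hat function of this ratio, multiplied by $x_o'$, is at least $T/2$ at that token and vanishes at all the others. It is a combination of three functions $(x_b'-\theta x_o')_+$, with $|\theta|\le2$ and coefficients $O(1/\Delta')$.

We can thus move one token by any vector of length at most 2 orthogonal to $e_b$ and $e_o$, at cost $O(1/(T\Delta'))$. Moving all $n$ tokens costs $O(1)$. We then undo the dilation and the translation.

Use $(b,o)=(2,3)$ to give all coordinates other than 2 and 3 their target values. Then use $(1,3)$ to set coordinate 2, and $(1,2)$ to set coordinate 3. The total cost is $O(\log T)$. □

### A.5. Proof of Theorem 5.1

**Lemma A.7.** *Let $t(x)=\langle w,x\rangle+\beta$ and $\langle w,v\rangle=1$. Let $\mathbf X$ be distinct, with $t>0$ at all its tokens. For each sequence, let $t_{\max}$ be the largest value of $t$ in it. Let $S_\tau\mathbf X$ be obtained by moving each token along $v$ so that*
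$$t_i\ \longmapsto\ e^{-\tau}\big(t_i-(1-e^{-\tau})t_{\max}\big)_+.$$

*(a) If $S_\tau\mathbf X$ is distinct, then $\rho(\mathbf X,S_\tau\mathbf X)\le\tau|v||(w,\beta)|$.*

*(b) Let a distinct $\mathbf X'$ be obtained from $\mathbf X$ by moving any set of tokens along $v$, each by its own amount. Suppose that these tokens satisfy $0<t_i<(1-e^{-\tau})t_{\max}$ before and after the move. Then $\rho(\mathbf X,\mathbf X')\le2\tau|v||(w,\beta)|$.*

*Proof.* Apply $z^i=-Kv\,t_i$ on $I_j$, with $K=\tau/|I_j|$. The cost is $\tau|v||(w,\beta)|$. After rescaling time to $[0,\tau]$, the trajectories are uniformly bounded and Lipschitz, and the frozen field has size $O(1/K)$.

By (5), any limit trajectory moves along $v$ and satisfies
$$\dot t_i=-t_i-\max_lt_l\quad\text{where }t_i>0,\qquad \dot t_i=-t_i-\min_lt_l\quad\text{where }t_i<0.$$
Thus $|t_i|$ decreases wherever it is nonzero, and a token that reaches $0$ stays there. The maximum at time $s$ is $e^{-2s}t_{\max}$. Solving the remaining linear equations gives $S_\tau\mathbf X$. The limit is therefore unique, and (a) follows from Section A.3.

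In (b), tokens attaining the maximum are not moved, so $S_\tau\mathbf X=S_\tau\mathbf X'$. Give both ensembles the same small perturbation, chosen so that no two tokens of $\mathbf X$ differ by a multiple of $v$. The common image is then distinct. Apply (a) twice. □

We call the move in (b) a *slide*.

**Lemma A.8.** *Let $\mathbf X,\mathbf X'$ be distinct ensembles with tokens in the ball of radius 8. Let $e$ be a unit vector and let $\gamma\in(0,1]$. Suppose that every sequence that differs between $\mathbf X$ and $\mathbf X'$ has an unchanged token, called its anchor. Suppose also that, in both ensembles, some token of this sequence exceeds the anchor by at least $\gamma$ along $e$. Then $\rho(\mathbf X,\mathbf X')\le C\log(d/\gamma)$.*

*Proof.* Take $e=e_1$. After a small perturbation, tokens with different indices have different second coordinates in each ensemble. All intermediate ensembles below are then distinct. We prepare $\mathbf X$ in three moves.

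1. With $t=x_1+30$ and $v=e_1$, slide all anchors to $x_1=-20$. One may take $\tau=\log(40/\gamma)$.

2. Now use $t=10-x_1$ and $v=-e_1$. Anchors have $t=30$, and all other tokens have $t\in[2,18]$. Put $P=2\sqrt d$ and move every token by
$$t_i\mapsto Pt_i+(P^2-P)t_{\max}.$$
The map $S_{\log P}$ undoes this move. By Lemma A.7(a) and symmetry, it costs $O(\log d)$.

3. Anchors now have $t=30P^2$, and the other tokens of their sequences have $t\le30P^2-12P$. Slide those other tokens back to their original places, with $\tau=\log(3P)$.

Prepare $\mathbf X'$ in the same way. The two results agree on the anchors and on the unchanged sequences. The remaining tokens are in their original places.

Match these tokens one coordinate at a time. For coordinate 1, use the $t$ and $v$ of move 2. For coordinate $a\ge2$, use $t=20-x_1+x_a$ and $v=e_a$. In each case $t>0$ at all tokens. The tokens to be moved have $t<40$, while their anchors have $t\ge30P^2=120d$. Each of the $d$ slides therefore needs only $\tau=O(1/d)$, and together they cost $O(1)$. □

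**Lemma A.9.** *From an admissible ensemble, on any time interval, there are controls of arbitrarily small cost whose endpoint is distinct.*

*Proof.* Equivariance and uniqueness of solutions preserve admissibility. Suppose that, under a piecewise constant control, two final sequences share a token $x$.

The difference of their ANC fields at $x$ vanishes for $u=0$. We claim that it does not vanish for all rank-one $u$. Otherwise take $|v|=1$, so that $\theta=\langle w,x\rangle+\beta$ ranges over $\mathbb R$ as $\beta$ varies. The functions $\log\sum_je^{\theta\langle w,x^j\rangle}$ of the two sequences would have the same derivative in $\theta$, and they agree at $0$. The projections of the two sequences on every $w$ would then agree as multisets. The sequences would be permutations of each other, which is excluded.

Replace the control on the last $\epsilon$ units of time by a constant $u$ at which this difference takes a value different from its present one. The two tokens separate at first order in $\epsilon$. For small $\epsilon$, pairs that were already separated remain so, and the added cost is $O(\epsilon)$. Repeat for each remaining pair. □

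**Upper bound.** Choose $s_*$ close to 1. Apply Lemma A.9 forward from $\mathbf X$ on $[0,s_*]$, and backward from $\mathbf Y$ on $[s_*,1]$. At negligible cost we obtain two distinct ensembles at time $s_*$, arbitrarily close to $\varphi(\mathbf X)$ and to $\mathbf Y$. Their tokens have norm at most $3/2$, and their sequences have width at least $\gamma/2$ along one of the given vectors $w_1,\dots,w_k$.

It suffices to bound the $\rho$-distance between them, because the definition of $\rho$ then joins them on an interval $[s_*-1/j,s_*]$. We connect each of them to one standard ensemble.

Choose a unit vector $e$ with $|\langle e,w_l\rangle|\le1/\sqrt2$ for all $l$. The normalized sum of an orthonormal basis extending the $w_l$ will do. The standard ensemble is any fixed distinct ensemble whose first tokens are near $0$ and whose other tokens are near $3e$.

1. For $l=1,\dots,k$, consider the untreated sequences that are wide along $w_l$. In each, take a lowest token along $w_l$ as anchor. Move the other tokens to distinct places near a point with $\langle w_l,x\rangle=3$ and $\langle e,x\rangle=\pm3$. Use the plus sign exactly when the anchor is the first token. Such points exist with norm less than 8, so Lemma A.8 applies with direction $w_l$.

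2. In every sequence, some token now exceeds the first token by at least 1 along $e$. With the first token as anchor, move all the others to their standard places.

3. With the second token as anchor and direction $-e$, move the first token to its standard place.

We have used Lemma A.8 a total of $k+2$ times on each side. The cost is at most $Ck\log(d/\gamma)$.

**Lower bound.** Let $h=0$, and let the cost be $B$. Each attention output lies in the convex hull of the $z^j$. Hence
$$|g^i-g^j|\le2\omega\operatorname{diam}X.$$
Turning a sequence of diameter $\gamma$ along $w_1$ into one of diameter 1 therefore requires $B\ge\frac12\log(1/\gamma)$.

Next take sequences of width 1 along $w_1$ in the ball of radius $3/4$, with $Y_a=X_a+e_a/4$ for $a=1,\dots,d$. The velocity of the first token of sample $a$ has the form $U(s)\xi_a(s)$. By (3), $|\xi_a|\le4e^{2B}\|(A,b)\|_F$. Consequently
$$\frac d4=\int_0^1\sum_a\langle U^\top e_a,\xi_a\rangle\,ds\le4\sqrt d\,Be^{2B},$$
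so $B\ge c\log d-C$. One of these two examples gives $B\ge c\log(d/\gamma)-C$. □

### A.6. Proof of Corollary 5.3

The upper bounds are Theorem 4.1(ii), Theorem 4.3(ii), and Theorem 5.1 with $k=d$ and $\gamma=1/(4\sqrt d)$.

Choosing sequences one at a time shows that $\mathcal D_N$ has volume at least $e^{-CN}$. Indeed, the earlier tokens exclude only volume $O(N^{1-\kappa d})$ at each step. For large $N$ this exceeds the volume in Theorem 4.1(i), which gives the linear lower bound.

For ReLU, choose $2N$ jointly $N^{-\kappa}$-separated sequences of diameter at least $1/4$. Place $N$ of them in each of the balls of radius $1/4$ about $\pm e_1/2$, and give each sample one candidate target from each ball. Every assignment lies in $\mathcal D_N$, so Theorem 4.3(i) gives the lower bound. □
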